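# A Short Consistency Proof for Crowdsourcing on Graphs with Exact Posteriors and Fair Tie-Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crowdsourced labels are noisy and cost money, so a requester must choose which instance to label next. For instances linked by a graph, Kulkarni et al. [2023] propose two greedy policies, GraphOBA-EXP and GraphOBA-OPT, and state that both recover all true labels almost surely as the budget grows. We show that this statement is false as printed: GraphOBA-EXP fails on a three-vertex graph for every Beta prior and every tie-breaking rule. We give a short proof of a corrected statement, in which marginals and expectations come from the exact joint posterior and GraphOBA-EXP breaks ties fairly. Both policies are then consistent on every finite graph, provided that the dependencies allow the true labeling and no worker label is a fair coin flip. The proof rests on the law of large numbers and one covariance identity. Small examples show that none of the corrections can simply be dropped.

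## 1 INTRODUCTION

A requester on a crowdsourcing platform buys noisy labels one at a time. A basic requirement on an allocation policy is *consistency*: with an unlimited budget, every instance should eventually be classified correctly. A greedy policy can violate this requirement by abandoning an instance too early.

For independent instances, Chen et al. [2013] prove that the optimistic knowledge gradient policy is consistent. Kulkarni et al. [2023] extend the setting to graphs, where a label is rewarded for its effect on all vertices. Their Theorem 1 asserts consistency of both an expected-reward policy and an optimistic policy, for any given pairwise dependencies and any Beta prior.

However, a label that raises confidence at one vertex can lower it at another, and a vertex may never appear worth labeling. **The theorem is false as printed, so we cannot prove it in that form.** In this work, we prove a corrected version that retains both policies, all finite graphs, and all Beta priors. Our contributions are as follows.

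1. We give a short consistency proof under exact posterior computation, with fair tie-breaking for GraphOBA-EXP (Theorem 1). It applies whenever the true labeling has positive weight and no label probability equals $1/2$.
2. We refute the printed theorem on a graph where belief propagation is exact. The example covers the prior and the homophily matrix of the original experiments (Proposition 2).
3. We show that the remaining corrections are also needed (Proposition 3). For strictly positive matrices, we give a randomized variant that tolerates loopy belief propagation (Proposition 4).

## 2 RELATED WORKS

The closest proof is that of Chen et al. [2013, 2015] for independent instances. From a closed form for the optimistic reward, they show that it is positive and tends to zero under repeated labeling. We borrow their comparison between finitely and infinitely labeled instances. They also show that the expected-reward policy can fail with deterministic tie-breaking, and they consider random tie-breaking.

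Frazier and Powell [2011] give a general sufficient condition for consistency of sequential Bayesian sampling. For Gaussian processes, Bect et al. [2019] pass to a limiting posterior and show that zero expected gain forces zero uncertainty. Our argument follows this pattern, and our step from vanishing covariances to a vanishing variance parallels their treatment of the excursion volume. We also use the classical observation that two-variable Boolean constraints are preserved by majority vote [Schaefer, 1978]. All these steps are proved here.

Kulkarni et al. [2023] outline a proof that traces marginal updates through the factor graph, relates the reward to the posterior change at the chosen vertex, and concludes that every vertex is labeled infinitely often. We examined the submitted version of their paper without its appendices. Our comparison is with that outline, and "Eq. (K$n$)" denotes equation $n$ of that version.

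Our proof needs no analysis of messages, no closed form or asymptotic estimate for rewards, and no martingale convergence theorem. On a graph without edges, it also recovers the consistency result of Chen et al. for a common prior.

## 3 PRELIMINARIES

### 3.1 PROBLEM FORMULATION

Let $G=(V,E)$ have $N$ vertices. Each edge carries a nonnegative $2\times2$ matrix $C_{ij}$, and a labeling $x\in\{\pm1\}^V$ has weight
$$\psi(x)=\prod_{ij\in E}C_{ij}(x_i,x_j).$$
Each vertex $v$ has its own independent stream of i.i.d. worker labels, equal to $+1$ with probability $\theta_v$. At each stage, a policy chooses a vertex and reads the next label in its stream. The choice may depend on past observations and on independent randomness.

The true positive set is $H^*=\{v:\theta_v\ge1/2\}$, and $l\in\{\pm1\}^V$ is the corresponding labeling. We call $\theta$ *admissible* if $\psi(l)>0$ and $\theta_v\ne1/2$ for all $v$. The first condition is automatic for strictly positive matrices.

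Let $H_T$ be the estimated positive set after $T$ labels. A policy is *consistent at $\theta$* if, almost surely, $H_T=H^*$ for all large $T$. It *fails* if it is inconsistent on a set of admissible $\theta$ of positive Lebesgue measure.

### 3.2 BELIEF PROPAGATION

Fix $\alpha,\beta>0$. If $v$ has received $a_v$ positive and $b_v$ negative labels, let $\vartheta_v\sim\mathrm{Beta}(\alpha+a_v,\beta+b_v)$. Kulkarni et al. describe the vertex potential $\omega_v$ as a prior or posterior probability. This allows two readings:

- the *tail potential*, $\omega_v(+1)=\Pr(\vartheta_v\ge1/2)$;
- the *mean potential*, $\omega_v(+1)=\mathbb E\vartheta_v$.

In both, $\omega_v(-1)=1-\omega_v(+1)$. Belief propagation (BP) computes messages and beliefs by
$$\mu_{j\to v}(x)\propto\sum_{x'}C_{jv}(x',x)\,\omega_j(x')\prod_{k\sim j,\,k\ne v}\mu_{k\to j}(x'),\qquad P_v(x)\propto\omega_v(x)\prod_{j\sim v}\mu_{j\to v}(x).\tag{1}$$
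On a forest, the converged beliefs are the exact marginals [Pearl, 1988] of
$$Q(x)\propto\psi(x)\prod_v\omega_v(x_v).\tag{2}$$
Whether $P_v$ is an exact marginal or a BP belief, put $m_v=P_v(+1)-P_v(-1)$. The estimate $H_T$ is the set of vertices with $m_v\ge0$ at stage $T$.

### 3.3 GRAPHOBA-EXP AND GRAPHOBA-OPT

The estimated accuracy is $\sum_k\max_xP_k(x)=\frac12\sum_k(1+|m_k|)$. If one more label $y$ at $v$ would change $m_k$ to $m_k^{v,y}$, its reward is
$$R_y(v)=\frac12\sum_k\left(|m_k^{v,y}|-|m_k|\right).\tag{3}$$
Each policy chooses a vertex of maximum score. GraphOBA-OPT uses the score $\max_yR_y(v)$. GraphOBA-EXP uses a weighted average of the two rewards. As printed in Eq. (K13), it uses the *local weights*
$$p_v(+1)=\mathbb E\vartheta_v,\qquad p_v(-1)=1-\mathbb E\vartheta_v.\tag{4}$$

A tie-breaking rule is *fair* if the following holds almost surely: if all vertices tie at every sufficiently late stage, then every vertex is chosen infinitely often. Uniformly random tie-breaking is fair, and so is choosing a least-labeled maximizer.

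## 4 METHODOLOGY

Eq. (K8) treats the marginals as posterior probabilities of the true labels, and Eq. (K10) defines the expected reward as a conditional expectation. Section 4.1 gives a model in which both descriptions hold. Section 4.2 describes the effect of one label, and Section 4.3 states the theorem.

### 4.1 BAYESIAN SETUP

Give $\theta$ the prior density proportional to
$$\psi(l(\theta))\prod_v\theta_v^{\alpha-1}(1-\theta_v)^{\beta-1}.$$
Under this prior, $\theta$ is almost surely admissible. Multiply by the likelihood and integrate over the parameters with a given labeling. This shows that the posterior $Q_t$ of the labeling at stage $t$ is Eq. (2) with the tail potential.

Given that the true label of $v$ is $x$, its next worker label has distribution
$$L_v(+1\mid x)=\mathbb E\left[\vartheta_v\mid\operatorname{sign}(\vartheta_v-\tfrac12)=x\right],\qquad L_v(-1\mid x)=1-L_v(+1\mid x).$$
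This depends only on the counts at $v$, and
$$0<L_v(+1\mid-1)<\tfrac12<L_v(+1\mid+1)<1.$$

For any distribution $Q$ of a random labeling $X$, define
$$q_v(y)=\mathbb E_QL_v(y\mid X_v),\qquad Q^{v,y}(x)=\frac{Q(x)L_v(y\mid x_v)}{q_v(y)}.\tag{5}$$
By Bayes' rule, $Q_t^{v,y}$ is Eq. (2) with one more label $y$ counted at $v$. We call $q_v$ the *posterior weights*. They equal the local weights at an isolated vertex, but in general they also reflect evidence from other vertices.

### 4.2 STAGE-WISE REWARD

In Eq. (3), take $m_k=\mathbb E_QX_k$ and $m_k^{v,y}=\mathbb E_{Q^{v,y}}X_k$. The two scores are
$$R^{\mathrm{exp}}(v)=\sum_yq_v(y)R_y(v),\qquad R^{\mathrm{opt}}(v)=\max_yR_y(v).$$

**Proposition 1** *Let $d_v=\frac12\left[L_v(+1\mid+1)-L_v(+1\mid-1)\right]>0$. For every distribution $Q$ and every real function $f$ of the labeling,*
$$\mathbb E_{Q^{v,y}}f-\mathbb E_Qf=\frac{y\,d_v}{q_v(y)}\operatorname{Cov}_Q(f,X_v).\tag{6}$$
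*Moreover, $0\le R^{\mathrm{exp}}(v)\le R^{\mathrm{opt}}(v)$, and both scores are positive if $m_v=0$.*

The proof is in Appendix A.

### 4.3 CONSISTENT POLICIES

**Theorem 1** *Let $G$ be any finite graph with nonnegative matrices $C_{ij}$, let $\alpha,\beta>0$, and let $\theta$ be admissible. Use the tail potential and the exact marginals of Eq. (2). Then:*

*(a) GraphOBA-OPT is consistent at $\theta$ under every tie-breaking rule.*

*(b) GraphOBA-EXP with the posterior weights is consistent at $\theta$ under every fair tie-breaking rule.*

The idea is to examine the limiting posterior, at which no vertex has a positive score. For GraphOBA-OPT, Eq. (6) then makes the number of correct predictions uncorrelated with every $X_v$. That number is an affine function of the $X_v$, so its variance is zero, which forces all predictions to be correct. For GraphOBA-EXP, all scores are eventually exactly zero, and fairness completes the argument. Appendix B gives the full proof.

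On forests, BP supplies the required marginals. On other graphs, the theorem assumes exact inference, which can be expensive.

## 5 COUNTEREXAMPLE

Call an edge *homophilous* if $C(x,x')=(1+cxx')/2$ with $0<c<1$. The citation-network experiments of Kulkarni et al. use $c=0.02$ and $\alpha=\beta=0.1$.

**Proposition 2** *Let $G$ consist of one homophilous edge and one isolated vertex. GraphOBA-EXP with the printed weights (4) fails for all $\alpha,\beta>0$, under either potential and every tie-breaking rule.*

Once both endpoints lean sufficiently positive, the local weights give them strictly negative scores. The isolated vertex always has a nonnegative score, so it takes the remaining budget. If $\alpha\ge\beta+1$, the endpoints are never labeled at all. The proof is in Appendix C.

## 6 ABLATION STUDIES

Proposition 2 shows that Theorem 1(b) needs the posterior weights. We now remove the other corrections one at a time.

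**Proposition 3**

*(a) With the mean potential, every policy fails on a single homophilous edge, for all $\alpha,\beta>0$.*

*(b) Theorem 1(b) is false if ties are broken by lowest index.*

*(c) Theorem 1(a) is false if exact marginals are replaced by the limits of loopy BP.*

Part (b) is the phenomenon found by Chen et al. [2013]. Part (c) exploits the repeated counting of evidence around a cycle, studied by Weiss [2000], and uses matrices with zero entries. For strictly positive matrices, random exploration gives consistency even with loopy BP.

**Proposition 4** *Let all $C_{ij}$ be strictly positive and let $\theta$ be admissible. Use the tail potential and the BP beliefs after any positive number of full sweeps. Fix $r\ge1$. Suppose that each stage draws $r$ fresh candidates uniformly from $V$ with replacement and labels one of them. Then the policy is consistent at $\theta$, whichever score it uses.*

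The original experiments also sample candidates, but from a training set and without specifying replacement. Both propositions are proved in Appendix C.

## 7 CONCLUSION

The consistency theorem of Kulkarni et al. [2023] does not hold as printed. With the exact posterior, and fair tie-breaking for GraphOBA-EXP, it holds at every admissible parameter and follows from one covariance identity. We do not settle whether GraphOBA-OPT with the tail potential is consistent under loopy BP when all matrices are strictly positive and there is no random exploration.

## References

Julien Bect, François Bachoc, and David Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 25(4A):2883–2919, 2019.

Xi Chen, Qihang Lin, and Dengyong Zhou. Optimistic knowledge gradient policy for optimal budget allocation in crowdsourcing. In *International Conference on Machine Learning*, pages 64–72, 2013.

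Xi Chen, Qihang Lin, and Dengyong Zhou. Statistical decision making for optimal budget allocation in crowd labeling. *Journal of Machine Learning Research*, 16:1–46, 2015.

Peter I. Frazier and Warren B. Powell. Consistency of sequential Bayesian sampling policies. *SIAM Journal on Control and Optimization*, 49(2):712–731, 2011.

Adithya Kulkarni, Mohna Chakraborty, Sihong Xie, and Qi Li. Optimal budget allocation for crowdsourcing labels for graphs. In *Uncertainty in Artificial Intelligence*, PMLR 216:1154–1163, 2023.

Judea Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

Thomas J. Schaefer. The complexity of satisfiability problems. In *ACM Symposium on Theory of Computing*, pages 216–226, 1978.

Yair Weiss. Correctness of local probability propagation in graphical models with loops. *Neural Computation*, 12(1):1–41, 2000.

## A PROOF OF PROPOSITION 1

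On $\{\pm1\}$, the function $x\mapsto L_v(y\mid x)$ is affine with slope $yd_v$, and its mean under $Q$ is $q_v(y)$. Hence
$$L_v(y\mid x)=q_v(y)+yd_v(x-m_v).$$
Substituting this into Eq. (5) gives Eq. (6).

By Eq. (6), $\sum_yq_v(y)m_k^{v,y}=m_k$. The triangle inequality therefore makes every bracket in
$$2R^{\mathrm{exp}}(v)=\sum_k\Big[\sum_yq_v(y)|m_k^{v,y}|-|m_k|\Big]$$
nonnegative. If $m_v=0$, then $\operatorname{Var}_QX_v=1$, and the bracket for $k=v$ equals $2d_v>0$. Finally, $R^{\mathrm{exp}}(v)\le R^{\mathrm{opt}}(v)$ because an average is at most a maximum. ∎

## B PROOF OF THEOREM 1

**The limiting posterior.** Fix a run on which every stream obeys the strong law of large numbers and, for part (b), the fairness property holds. Such runs have probability one. Let $U$ be the set of vertices labeled only finitely often.

For $u\in U$, the counts eventually stop changing, and so do $\omega_u$ and $L_u$. For $v\notin U$, the mean of $\vartheta_v$ tends to $\theta_v\ne1/2$ and its variance tends to zero. Chebyshev's inequality gives $\omega_v(l_v)\to1$, and the same holds with one extra label of either sign. Consequently $Q_t$, and also $Q_t^{v,y}$ for every $v\notin U$ and $y=\pm1$, converge to the same distribution
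$$Q(x)\propto\psi(x)\prod_{u\in U}\omega_u(x_u)\prod_{v\notin U}\mathbf 1(x_v=l_v).\tag{7}$$
Here $\psi(l)>0$ and each $\omega_u$ is strictly positive, so the normalizing constant is positive and $Q(l)>0$.

It follows that the scores outside $U$ tend to zero. From some stage onward, the chosen vertex lies outside $U$, so the maximum score tends to zero as well. For fixed $L_u$, the scores of $u$ are continuous in the distribution. Hence
$$\text{every }u\in U\text{ has score at most }0\text{ at }Q.\tag{8}$$

Proposition 1 now gives $\mathbb E_QX_u\ne0$ for $u\in U$, while $\mathbb E_QX_v=l_v$ for $v\notin U$. We may therefore define
$$s_k=\operatorname{sign}\mathbb E_QX_k\in\{\pm1\},\qquad Z(x)=\sum_ks_kx_k.$$
Since $Q_t\to Q$, we have $H_T=\{k:s_k=+1\}$ for all large $T$. We know that $s=l$ outside $U$, and it remains to prove that $s=l$ everywhere.

**(a) GraphOBA-OPT.** Every distribution $Q'$ satisfies $\sum_k|\mathbb E_{Q'}X_k|\ge\mathbb E_{Q'}Z$, with equality for $Q'=Q$. For $u\in U$ and both signs $y$, statement (8) and Eq. (6) therefore give, at $Q$,
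$$0\ \ge\ 2R_y(u)\ \ge\ \mathbb E_{Q^{u,y}}Z-\mathbb E_QZ\ =\ \frac{y\,d_u}{q_u(y)}\operatorname{Cov}_Q(Z,X_u).$$
Thus $\operatorname{Cov}_Q(Z,X_u)=0$. The same holds for $v\notin U$, since $X_v$ is constant under $Q$. Summing,
$$\operatorname{Var}_QZ=\sum_ks_k\operatorname{Cov}_Q(Z,X_k)=0,$$
so $Z$ is constant on the support of $Q$.

This support contains $l$, and we claim that it contains $s$. For each edge $ij$, the events $X_i=s_i$ and $X_j=s_j$ each have probability greater than $1/2$. They therefore occur together with positive probability, which forces $C_{ij}(s_i,s_j)>0$. Hence $\psi(s)>0$, and Eq. (7) gives $Q(s)>0$. We conclude that $Z(l)=Z(s)=N$, which means $l=s$.

**(b) GraphOBA-EXP.** For all large $t$ and all $v\notin U$, the mean of each $X_k$ has sign $s_k$ under $Q_t$ and under both $Q_t^{v,y}$, since these distributions converge to $Q$. At such a stage, Eq. (6) gives
$$2R^{\mathrm{exp}}(v)=\sum_yq_v(y)\left(\mathbb E_{Q_t^{v,y}}Z-\mathbb E_{Q_t}Z\right)=0.$$
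So the chosen vertex eventually has score exactly zero. All scores are nonnegative by Proposition 1, so all vertices tie at every late stage. Fairness gives $U=\emptyset$, and hence $s=l$. ∎

## C PROOFS OF PROPOSITIONS 2–4

Nothing in this appendix is needed for Theorem 1. We begin with a standard change-of-measure observation.

**Lemma 1** *If a policy is consistent at almost every $\theta\in(0,1)^V$, then for almost every $\theta$ it almost surely labels every vertex infinitely often.*

*Proof.* Fix $v$, and obtain $\theta'$ from $\theta$ by replacing $\theta_v$ with $1-\theta_v$. For almost every $\theta$, the policy is consistent at both parameters and $H^*(\theta)\ne H^*(\theta')$.

Suppose that, under such a $\theta$, vertex $v$ is labeled finitely often with positive probability. Then, for some finite string $\sigma$, the following event has positive probability: $v$ receives exactly $\sigma$ during the whole run, and $H_T=H^*(\theta)$ for all large $T$. This event is the intersection of "the stream of $v$ begins with $\sigma$" with an event determined by the other streams and the policy's randomness. It thus has positive probability under $\theta'$ too, contradicting consistency at $\theta'$. ∎

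Write $z_v=\omega_v(+1)-\omega_v(-1)\in(-1,1)$. Two facts hold for either potential.

- The sign of $z_v$ is that of $(\alpha+a_v)-(\beta+b_v)$. For the tail potential, compare the Beta density at $w$ and $1-w$.
- The two possible updates of $z_v$ are distinct, and their average under the local weights is $z_v$. Indeed, $z_v$ is the expectation of a nonconstant nondecreasing function of $\vartheta_v$, and the updates reweight its law by $\vartheta_v$ and $1-\vartheta_v$.

At an isolated vertex, $m_v=z_v$. On a component consisting of one homophilous edge $\{1,2\}$, Eqs. (1) and (2) both give
$$m_1=\frac{z_1+cz_2}{1+cz_1z_2},\qquad m_2=\frac{z_2+cz_1}{1+cz_1z_2}.\tag{9}$$

**Proof of Proposition 2.** The isolated vertex always has a nonnegative score, by convexity of the absolute value. Suppose that at some stage
$$\alpha+a_i\ge\beta+b_i+1\qquad(i=1,2).\tag{10}$$
Then $z_1,z_2>0$, and both updates of $z_1$ are nonnegative. If $z_1$ is replaced by $w\ge0$, Eq. (9) gives
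$$|m_1|+|m_2|=g(w):=\frac{(1+c)(w+z_2)}{1+cz_2w},\qquad g'(w)=\frac{(1+c)(1-cz_2^2)}{(1+cz_2w)^2}.$$
The derivative is strictly decreasing, so Jensen's inequality makes the score of vertex 1 strictly negative. The same applies to vertex 2. Thus, once (10) holds, neither endpoint is ever labeled again.

Now take any $\theta_1,\theta_2>1/2$ and an integer $n\ge1$ with $\alpha+n\ge\beta+1$. A simple random walk with positive drift has positive probability of never falling below its starting point. So, with positive probability, both streams begin with $n$ positive labels and satisfy $a_i-b_i\ge n$ from then on.

On this event, (10) holds as soon as both endpoints have at least $n$ labels. Whether or not that stage is reached, some endpoint is labeled only finitely often. By Lemma 1, the policy fails. ∎

**Proof of Proposition 3.** (a) Suppose that a policy does not fail. By Lemma 1, for almost every $\theta$ we have $z_i\to2\theta_i-1$ almost surely for $i=1,2$. On the nonempty open set
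$$0<1-2\theta_2<c\,(2\theta_1-1),$$
Eq. (9) gives $m_2$ a positive limit although $l_2=-1$. This is a contradiction.

For (b) and (c), use the tail potential with $(\alpha,\beta)=(2,1)$. An unlabeled vertex has $z=1/2$. One label changes this to $3/4$ or $0$, with local weights $2/3$ and $1/3$.

(b) Take two isolated vertices, so that local and posterior weights agree. While unlabeled, vertex 2 has score zero, and vertex 1 always has a nonnegative score. Vertex 2 is therefore never labeled. It is declared positive even when $\theta_2<1/2$.

(c) Take an isolated vertex and a triangle whose three matrices are the identity. Start each run of BP from uniform messages. By Eq. (1), each trip around the triangle adds $\sum_i\log\left(\omega_i(+1)/\omega_i(-1)\right)$ to the log-odds of a message, where $i$ ranges over the triangle. This sum is $3\log3$ initially and at least $2\log3$ after one hypothetical label. In every case the three beliefs converge to $P_i(+1)=1$, so the triangle's vertices have optimistic score zero.

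The isolated vertex always has a positive optimistic score. Its two updates lie strictly on opposite sides of $z$, so one of them increases $|z|$. The triangle is therefore never labeled. It is declared positive even when its three parameters are below $1/2$, which is a labeling that $\psi$ allows. ∎

**Proof of Proposition 4.** Independently at each stage, all candidates equal a given vertex $v$ with probability $N^{-r}$. Almost surely, then, every $v$ is labeled infinitely often, and $\omega_v(l_v)\to1$ as in Appendix B.

Let $K$ bound the ratio of any two entries of the same matrix. By Eq. (1), the ratio of the two entries of every updated message lies in $[1/K,K]$. Hence
$$\frac{P_v(l_v)}{P_v(-l_v)}\ \ge\ K^{-\deg v}\,\frac{\omega_v(l_v)}{\omega_v(-l_v)}\ \longrightarrow\ \infty,$$
so $H_T=H^*$ for all large $T$. ∎
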